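\documentclass[conference]{IEEEtran}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ex}{\mathbb{E}}
\begin{document}

\title{R\'{e}nyi Divergence and the Lattice Problem for Catalytic Majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Majorization is a lattice ordering, and so is its extension to pairs of probability measures, the Markov ordering. When a catalyst is allowed, both are replaced by orderings that are governed by R\'{e}nyi divergence. It has been an open question whether these are lattices too.

We show that catalytic majorization on $d$ outcomes is a lattice only for $d\leq3$. This follows from a uniqueness theorem for positive probability vectors of fixed length and for pairs with bounded log-likelihood ratio: no proper extension of the Markov ordering that keeps all R\'{e}nyi divergences monotone, in both directions, is a lattice. In both settings we determine when a catalytic join or meet exists. We also show that the failure, measured in R\'{e}nyi entropy, can be a fixed fraction of the logarithm of the number of outcomes. Finally, for bounded pairs the lattice reappears if many copies of an aperiodic catalyst are attached first. In the limit, join and meet then act on R\'{e}nyi divergences as maximum and minimum. This leads to a characterization of the individual R\'{e}nyi divergences.
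\end{abstract}

\sloppy

\section{Introduction}

Any two probability vectors have a join and a meet under majorization \cite{Bapat,CV}. The same holds for the Markov ordering, which compares pairs of probability measures by their Lorenz diagrams \cite{H04}. Van Erven and Harremo\"{e}s \cite{EH} studied R\'{e}nyi divergence as a function on this lattice; see \cite{YS,SJDC} for recent work in that direction. They ended by asking for the relation between R\'{e}nyi divergence and catalytic majorization, in which an auxiliary system may be borrowed and must be returned unchanged \cite{JP}. That relation is now well understood for probability vectors \cite{Klimesh,Turgut}, and up to boundary cases for bounded pairs and tuples \cite{Brandao,MPST,FFHT,Haapasalo}.

These results do not say whether the lattice survives catalysis. The question has an operational meaning. Majorization describes the conversion of pure entangled states \cite{Nielsen}, and the meet is the cheapest state from which either of two targets can be made \cite{OCR}. As far as we know the question goes back to \cite{H04}. It was taken up by Bosyk, Freytes, Bellomo and Sergioli \cite{BFBS}, who considered four outcomes and catalysts with two outcomes and left the general case open.

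We fix notation in Sections~\ref{sec:div} and \ref{sec:order}. In Section~\ref{sec:unique} we answer the question, by showing that for bounded pairs and for positive vectors the Markov ordering is the only lattice ordering of its kind. Section~\ref{sec:which} describes the joins and meets that do exist, and Section~\ref{sec:size} shows that the failure can be large. In Section~\ref{sec:stable} we recover the lattice in a limit and use it to characterize R\'{e}nyi divergence on bounded pairs.

\section{R\'{e}nyi Divergence\label{sec:div}}

By a \emph{dichotomy} we mean a pair $E=(P,Q)$ of mutually absolutely continuous probability measures, on any measurable space, such that $\log(\mathrm{d}P/\mathrm{d}Q)$ is \emph{bounded}. Logarithms are natural. Let $\mu_{E}$ be the distribution of $\mathrm{d}P/\mathrm{d}Q$ under $Q$. We identify dichotomies with the same $\mu_{E}$ and call the resulting set $\cL$. It corresponds to the probability measures with mean $1$ and compact support in $(0,\infty)$. The product $E\otimes F$ is formed by taking product measures in both components.

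A probability vector $x$ with $d$ positive entries, listed in decreasing order, is identified with the dichotomy formed by $x$ and the uniform distribution. These vectors form a subset $\cL_{d}$ of $\cL$.

Put $M_{E}(\alpha)=\int s^{\alpha}\dd\mu_{E}(s)$ for real $\alpha$. The \emph{R\'{e}nyi divergence} \cite{Renyi} of order $\alpha>0$ is
\[
D_{\alpha}(P\Vert Q)=\frac{1}{\alpha-1}\log M_{E}(\alpha),
\]
extended by continuity to $\alpha=1$ and $\alpha=\infty$. For $\alpha<1/2$ it is a multiple of $D_{1-\alpha}(Q\Vert P)$. All orders and both directions are therefore collected in the \emph{profile}
\[
R_{E}(\alpha)=
\begin{cases}
D_{\alpha}(P\Vert Q), & \alpha\geq1/2,\\
D_{1-\alpha}(Q\Vert P), & \alpha\leq1/2.
\end{cases}
\]
The profile is continuous on $[-\infty,\infty]$, and $R_{E\otimes F}=R_{E}+R_{F}$. The largest and smallest points in the support of $\mu_{E}$ are $e^{R_{E}(\infty)}$ and $e^{-R_{E}(-\infty)}$.

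\section{Markov Ordering, Lorenz Diagrams and Catalysts\label{sec:order}}

The \emph{Lorenz diagram} of $E$ consists of the points $(\int f\dd Q,\int f\dd P)$ with $0\leq f\leq1$. Its upper boundary is a concave function $L_{E}$ on $[0,1]$ whose slope has distribution $\mu_{E}$. We also use the conjugate function
\[
\varphi_{E}(t)=\max_{u}\,(L_{E}(u)-tu)=\int(s-t)_{+}\dd\mu_{E}(s),\quad t\geq0.
\]
The functions $\varphi_{E}$ are precisely the convex functions that equal $1-t$ for small $t$ and $0$ for large $t$.

The \emph{Markov ordering} $E\preceq F$ means that $L_{E}\leq L_{F}$, or equivalently that $\varphi_{E}\leq\varphi_{F}$. It makes $\cL$ a lattice \cite{H04,EH}. The join $E\vee F$ corresponds to $\max\{\varphi_{E},\varphi_{F}\}$, and the meet $E\wedge F$ to the greatest convex minorant of $\min\{\varphi_{E},\varphi_{F}\}$. Equivalently, $L_{E\vee F}$ is the least concave majorant of $L_{E}$ and $L_{F}$, and $L_{E\wedge F}$ is their minimum.

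On $\cL_{d}$ the Markov ordering is majorization: $x\preceq y$ if and only if $S_{k}(x)\leq S_{k}(y)$ for all $k$, where $S_{k}(x)=x_{1}+\dots+x_{k}$. This is a lattice too. Its join is the same as in $\cL$, and its meet has partial sums $\min\{S_{k}(x),S_{k}(y)\}$. In both lattices, inspection of the slopes at $0$ and $1$ shows that at $\alpha=\pm\infty$
\begin{equation}
\begin{aligned}
R_{E\vee F}(\alpha)&=\max\{R_{E}(\alpha),R_{F}(\alpha)\},\\
R_{E\wedge F}(\alpha)&=\min\{R_{E}(\alpha),R_{F}(\alpha)\}.
\end{aligned}\label{eq:ends}
\end{equation}

To compare profiles at finite orders we use
\[
\Delta_{E,F}(\alpha)=\int_{0}^{\infty}(\varphi_{F}(t)-\varphi_{E}(t))\,t^{\alpha-2}\dd t.
\]
Two integrations by parts give
\[
\alpha(\alpha-1)\Delta_{E,F}(\alpha)=M_{F}(\alpha)-M_{E}(\alpha),
\]
and they give $\Delta_{E,F}=R_{F}-R_{E}$ at $\alpha=0$ and $\alpha=1$. Hence $\Delta_{E,F}$ has the same sign as $R_{F}-R_{E}$ at every real $\alpha$. It is an entire function, and it vanishes identically only if $E=F$.

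\begin{definition}
A transitive relation $\sqsubseteq$ on $\cL$ or on $\cL_{d}$ is \emph{admissible} if
\[
E\preceq F\ \Longrightarrow\ E\sqsubseteq F\ \Longrightarrow\ R_{E}\leq R_{F}.
\]
\end{definition}

Since the profile determines the dichotomy, an admissible relation is a partial ordering.

\begin{definition}
The \emph{catalytic ordering} $E\preceq_{c}F$ means that $E\otimes C\preceq F\otimes C$ for some catalyst $C$. On $\cL$ the catalyst is any element of $\cL$. For probability vectors it is any finite probability vector.
\end{definition}

The catalytic ordering is transitive because catalysts can be multiplied, and it is admissible because profiles are additive. The following partial converse is known.

\begin{theorem}[\cite{Klimesh,Turgut,MPST}]\label{thm:known}
In $\cL$ and in $\cL_{d}$, if $R_{E}<R_{F}$ on all of $[-\infty,\infty]$, then $E\preceq_{c}F$.
\end{theorem}

For $\cL_{d}$ this is contained in the theorem of Klimesh and Turgut. For $\cL$, Mu, Pomatto, Strack and Tamuz \cite[Theorem~1]{MPST} prove that $E^{\otimes n}\preceq F^{\otimes n}$ for large $n$. As in \cite{Duan}, one then takes $\mu_{C}$ to be the average of the measures belonging to $E^{\otimes k}\otimes F^{\otimes(n-1-k)}$, $0\leq k<n$.

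\section{Uniqueness of the Markov Lattice\label{sec:unique}}

We say that an ordering has \emph{interpolation} if, whenever $E_{1},E_{2}\sqsubseteq F_{1},F_{2}$, there is a $W$ with $E_{1},E_{2}\sqsubseteq W\sqsubseteq F_{1},F_{2}$. This holds if all pairs have joins, and also if all pairs have meets.

\begin{theorem}\label{thm:unique}
On $\cL$, and on each $\cL_{d}$, the Markov ordering is the only admissible ordering with interpolation. In particular it is the only admissible lattice ordering.
\end{theorem}

For $\cL$ we need the classical theorem on bounded moments \cite[Section~VI.5]{Yosida}: if $f$ is continuous on $[0,T]$ and $\int_{0}^{T}e^{nx}f(x)\dd x$ is bounded for $n=1,2,\dots$, then $f=0$.

\begin{IEEEproof}
Let $\sqsubseteq$ be admissible and have interpolation.

\emph{The case of $\cL_{d}$.} If $v\sqsubseteq w$, then $\sum v_{i}^{\alpha}\leq\sum w_{i}^{\alpha}$ for $\alpha>1$ and for $\alpha<0$. Letting $\alpha\rightarrow\pm\infty$ we find for $v\neq w$ that
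\begin{itemize}
\item[(i)] $v_{i}<w_{i}$ at the first index where $v$ and $w$ differ;
\item[(ii)] $v_{i}>w_{i}$ at the last index where they differ.
\end{itemize}
Suppose that $x\sqsubseteq y$ but $x\npreceq y$. Let $k$ be the first index with $S_{k}(x)>S_{k}(y)$, and put
\[
b=(x_{1},\dots,x_{k-1},b_{k},y_{k+1},\dots,y_{d}),
\]
where $b_{k}=S_{k}(y)-S_{k-1}(x)$. Then $y_{k}\leq b_{k}<x_{k}$, so $b$ is a decreasing positive probability vector, and $b\preceq y$.

Let $z=x\vee b$. The sequence that equals $S_{j}(x)$ for $j\leq k$ and then continues with slope $x_{k}$ is concave and bounds the partial sums of both $x$ and $b$. Therefore $z$ also begins with $x_{1},\dots,x_{k-1}$.

We have $x,b\sqsubseteq y,z$, so some $w$ lies between the two pairs. By (i) and $b\sqsubseteq w\sqsubseteq z$, the first $k-1$ entries of $w$ are those of $b$. By (ii) and $b\sqsubseteq w\sqsubseteq y$, so are the last $d-k$. Thus $w=b$ and $x\sqsubseteq b$. This contradicts (i), because $x_{k}>b_{k}$.

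\emph{The case of $\cL$.} Suppose that $E\sqsubseteq F$ but $E\npreceq F$. Choose $\tau\in(0,1)$ and $\lambda$ such that
\[
L_{F}(\tau)<\lambda\tau<L_{E}(\tau).
\]
Then $1<\lambda<L_{E}'(0)\leq L_{F}'(0)$, where the last step uses $R_{E}(\infty)\leq R_{F}(\infty)$. So the concave function $L_{F}(u)-\lambda u$ is positive for small $u>0$ and vanishes at a point $a\in(0,\tau)$. The right derivative $\kappa$ of $L_{F}$ at $a$ satisfies $0<\kappa<\lambda$.

Let $L_{G}$ be the polygon through $(0,0)$, $(\tau,\lambda\tau)$ and $(1,1)$. Let $L_{B}(u)=\min\{\lambda u,L_{F}(u)\}$, and put $T=G\vee B$. Since $G\preceq E\sqsubseteq F$ and $B\preceq F$, there is a $W$ with
\[
G,B\sqsubseteq W\sqsubseteq F,T.
\]
We evaluate $\varphi_{W}(\kappa)$ in two ways.

Since $L_{T}(u)\leq\lambda u$ and $W\sqsubseteq T$, the measure $\mu_{W}$ is supported in $(0,\lambda]$. Since $G\sqsubseteq W$, we have $M_{W}(\alpha)\geq\tau\lambda^{\alpha}$ for $\alpha>1$. Letting $\alpha\rightarrow\infty$ gives $\mu_{W}(\{\lambda\})\geq\tau$, and so
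\begin{equation}
\varphi_{W}(\kappa)\geq(\lambda-\kappa)\tau.\label{eq:first}
\end{equation}

The curves $L_{B}$ and $L_{F}$ have slope at least $\kappa$ on $[0,a]$, and they agree on $[a,1]$. Hence $\varphi_{B}=\varphi_{F}$ on $[0,\kappa]$ and $\varphi_{B}(\kappa)=(\lambda-\kappa)a$. From $B\sqsubseteq W\sqsubseteq F$ we get $0\leq\Delta_{B,W}\leq\Delta_{B,F}$. At $\alpha=2-n$ this gives
\[
0\leq\int_{0}^{\infty}(\varphi_{W}-\varphi_{B})\Big(\frac{\kappa}{t}\Big)^{n}\dd t\leq\int_{\kappa}^{\infty}(\varphi_{F}-\varphi_{B})\dd t
\]
for all $n\geq1$. The part of the middle integral over $t\geq\kappa$ is bounded in $n$, and therefore so is the part over $t\leq\kappa$. The integrand vanishes near $0$. After the substitution $t=\kappa e^{-x}$, the theorem on bounded moments shows that $\varphi_{W}=\varphi_{B}$ on $[0,\kappa]$. Thus $\varphi_{W}(\kappa)=(\lambda-\kappa)a$, which contradicts \eqref{eq:first} because $a<\tau$.
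\end{IEEEproof}

The theorem does not assume that the ordering is closed, convex or compatible with products. A single relation beyond the Markov ordering is enough to destroy the lattice. For instance, the ordering generated by any chosen set of catalysts is a lattice only if those catalysts make no new transition possible.

\begin{example}\label{ex}
Omitting normalization, let
\begin{align*}
x&=(8,8,2,2), & y&=(11,4,4,1),\\
b&=(8,7,4,1), & z&=(8,8,3,1).
\end{align*}
Then $x\preceq z$, $b\preceq z$ and $b\preceq y$. With $c=(2,1)$, the partial sums of $x\otimes c$ and $y\otimes c$ are
\begin{gather*}
16,\,32,\,40,\,48,\,52,\,56,\,58,\,60,\\
22,\,33,\,41,\,49,\,53,\,57,\,59,\,60,
\end{gather*}
so $x\preceq_{c}y$. These are the four vectors of the proof, with $k=2$. Hence no element of $\cL_{4}$ lies catalytically between $x,b$ and $y,z$.
\end{example}

A lattice structure for four outcomes and two-outcome catalysts is reported in \cite{BFBS}. The example shows that this cannot hold in the usual order-theoretic sense on the set of all vectors with four outcomes.

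\begin{corollary}
Catalytic majorization on probability vectors of length $d$, with zero entries allowed, is a lattice if and only if $d\leq3$. The catalytic ordering is not a lattice on the set of all finite probability vectors, nor on $\cL$.
\end{corollary}

\begin{IEEEproof}
Catalytic majorization of $x$ by $y$ implies $x_{1}\leq y_{1}$ and $x_{d}\geq y_{d}$. For $d\leq3$ this is majorization, as noted in \cite{JP}. For larger or unrestricted length, pad Example~\ref{ex} with zeros. The number of nonzero entries is monotone under catalytic majorization, so an intermediate vector would belong to $\cL_{4}$. On $\cL$ the example shows that $\preceq_{c}$ differs from $\preceq$, and Theorem~\ref{thm:unique} applies.
\end{IEEEproof}

\section{Catalytic Joins and Meets\label{sec:which}}

We now ask which particular pairs have a join or a meet. Apart from comparable pairs, this happens only when the answer is forced by the two orders $\pm\infty$. Part (a) below is analogous to Kadison's antilattice theorem for self-adjoint operators \cite{Kadison}.

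\begin{theorem}\label{thm:which}
Let $\sqsubseteq$ be an admissible ordering on $\cL$ or $\cL_{d}$ such that $R_{E}<R_{F}$ on $[-\infty,\infty]$ implies $E\sqsubseteq F$. Consider two incomparable elements.
\begin{itemize}
\item[(a)] In $\cL$ they have no join.
\item[(b)] In $\cL$, a common lower bound $W$ of $E$ and $F$ is their meet if and only if $\mu_{W}$ has at most two support points and $R_{W}=\min\{R_{E},R_{F}\}$ at $\pm\infty$.
\item[(c)] In $\cL_{d}$, a common upper bound $w$ of $x$ and $y$ is their join if and only if $w_{1}=\max\{x_{1},y_{1}\}$, $w_{d}=\min\{x_{d},y_{d}\}$ and $w_{2}=\dots=w_{d-1}$.
\item[(d)] In $\cL_{d}$, a common lower bound $w$ of $x$ and $y$ is their meet if and only if $w_{1}=\min\{x_{1},y_{1}\}$, $w_{d}=\max\{x_{d},y_{d}\}$ and at most one entry of $w$ lies strictly between $w_{d}$ and $w_{1}$.
\end{itemize}
\end{theorem}

By Theorem~\ref{thm:known} this covers the catalytic ordering. It also covers the ordering defined by $R_{E}\leq R_{F}$. In each of (b)--(d) there is at most one candidate to test.

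The proof rests on Descartes' rule of signs. Call finite nonzero measures $\nu_{1},\dots,\nu_{k}$ with compact supports in $(0,\infty)$ \emph{ordered} if, for $i<j$, we have $s<t$ for $\nu_{i}\times\nu_{j}$-almost all $(s,t)$. For a nonzero combination $\sigma=\sum c_{i}\nu_{i}$ write $M_{\sigma}(\alpha)=\int t^{\alpha}\dd\sigma(t)$. The rule says that the number of real zeros of $M_{\sigma}$, with multiplicity, is at most the number of sign changes in $c_{1},\dots,c_{k}$; compare \cite[Part~V]{PS}. It follows by induction from Rolle's theorem, because differentiating $t_{0}^{-\alpha}M_{\sigma}(\alpha)$ multiplies $\sigma$ by $\log(t/t_{0})$ and so removes a sign change at $t_{0}$.

\begin{lemma}\label{lem:descartes}
Let $\nu_{1},\dots,\nu_{k}$ be ordered and let $k-1$ distinct real numbers be given. There is a combination $\sigma$ with nonzero alternating coefficients and $c_{k}>0$ such that $M_{\sigma}$ has simple zeros at these numbers, has no other real zeros, and is positive for large $\alpha$.
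\end{lemma}

\begin{IEEEproof}
The $k-1$ linear conditions have a nonzero solution. By the rule of signs its coefficients alternate, and there are no further or multiple zeros. We may take $c_{k}>0$. Since the measures are ordered, $M_{\nu_{i}}/M_{\nu_{k}}\rightarrow0$ as $\alpha\rightarrow\infty$ for $i<k$.
\end{IEEEproof}

\begin{definition}
An element $W$ of $\cL$ or $\cL_{d}$ \emph{can be lowered} if the following holds. For every compact interval $J\subset\mathbb{R}$, interior point $\alpha_{0}$ of $J$ and $\varepsilon>0$, there is a $W'$ in the same class such that $R_{W'}-R_{W}$ is positive on $[-\infty,\infty]\setminus J$, greater than $-\varepsilon$ on $J$, and negative at $\alpha_{0}$. It \emph{can be raised} if the same holds with $R_{W}-R_{W'}$ in place of $R_{W'}-R_{W}$.
\end{definition}

\begin{lemma}\label{lem:dip}
In $\cL$, an element $W$ can be lowered if $\mu_{W}$ has at least two support points, and raised if it has at least three. In $\cL_{d}$, a vector $w$ can be lowered if $w_{2}>w_{d-1}$, and raised if $w_{1}>w_{i}\geq w_{j}>w_{d}$ for some $i<j$.
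\end{lemma}

\begin{IEEEproof}
It is enough to obtain a weak inequality at the real points outside $J$, with $\mu_{W'}$ not a point mass. Indeed, we may then apply the map $s\mapsto1+\theta(s-1)$ to the likelihood ratio, with $\theta$ close to $1$. This preserves both classes and moves both ends of the support. It increases the whole profile strictly if $\theta>1$, and decreases it strictly if $\theta<1$. Fix $\beta<\alpha_{0}<\gamma$ in the interior of $J$, with $\beta,\gamma\notin\{0,1\}$.

\emph{The case of $\cL$.} To lower $W$, choose five ordered measures such that $\nu_{2},\nu_{4}$ are restrictions of $\mu_{W}$ and $\nu_{1},\nu_{3},\nu_{5}$ are point masses. Let $\sigma$ be given by Lemma~\ref{lem:descartes} with zeros $0,1,\beta,\gamma$. For small $\eta>0$, the measure $\mu_{W'}=\mu_{W}+\eta\sigma$ is a probability measure with mean $1$. The function
\[
\Delta_{W,W'}(\alpha)=\frac{\eta M_{\sigma}(\alpha)}{\alpha(\alpha-1)}
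\]
is negative exactly on $(\beta,\gamma)$. Moreover $R_{W'}\rightarrow R_{W}$ uniformly on $J$ as $\eta\rightarrow0$. To raise $W$, let $\nu_{1},\nu_{3},\nu_{5}$ be restrictions of $\mu_{W}$, let $\nu_{2},\nu_{4}$ be point masses, and use $\mu_{W}-\eta\sigma$.

\emph{The case of $\cL_{d}$.} Multiply the entries by $d$, so that they are the values of the likelihood ratio. Let $U[b,a]$ be the uniform distribution on $[b,a]$, understood as a point mass if $a=b$. Moving two entries $a\geq b$ apart, to $a+h$ and $b-h$, adds a trapezoid to $\varphi_{w}$. Divided by its area, this trapezoid tends weakly to $U[b,a]$ as $h\rightarrow0$. If $a>b$, moving the entries together subtracts a trapezoid with the same limit.

To lower $w$, consider the ordered measures
\[
U[w_{d},w_{d-1}],\quad U[w_{d-1},w_{2}],\quad U[w_{2},w_{1}].
\]
Let $\sigma$, with coefficients $c_{1},-c_{2},c_{3}$, be given by Lemma~\ref{lem:descartes} with zeros $\beta-2$ and $\gamma-2$. Move the entries numbered $d-1,d$ apart, then those numbered $1,2$ apart, and then those numbered $2,d-1$ together. Use trapezoids of areas $c_{1}\eta$, $c_{3}\eta$ and $c_{2}\eta$, respectively. As $\eta\rightarrow0$ the resulting vector $w'$ tends to $w$, and
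\[
\Delta_{w,w'}(\alpha)/\eta\rightarrow M_{\sigma}(\alpha-2).
\]
For small $\eta$, therefore, $\Delta_{w,w'}$ is negative at $\alpha_{0}$ and positive at both ends of $J$. The signs of $\mu_{w'}-\mu_{w}$ follow the pattern $+,-,+,-,+$. So $M_{w'}-M_{w}$ has at most four real zeros with multiplicity, and $\Delta_{w,w'}$ has at most two. Both lie in $J$, and $\Delta_{w,w'}>0$ outside $J$.

To raise $w$, use $U[w_{d},w_{j}]$, $U[w_{j},w_{i}]$ and $U[w_{i},w_{1}]$. Move the entries numbered $j,d$ together, those numbered $1,i$ together, and those numbered $i,j$ apart. The limit is now $-M_{\sigma}(\alpha-2)$ and the sign pattern is $-,+,-,+,-$, so the same argument applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:which}]
Let $W$ be a join of incomparable elements $E$ and $F$. Then $W$ differs from both, so the entire functions $\Delta_{E,W}$ and $\Delta_{F,W}$ are nonnegative on $\mathbb{R}$ and have isolated zeros. Hence there are a nondegenerate compact interval $J$ and an $\varepsilon>0$ such that $R_{W}\geq\max\{R_{E},R_{F}\}+\varepsilon$ on $J$.

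Suppose that $W$ can be lowered. The resulting $W'$ satisfies $R_{W'}>\max\{R_{E},R_{F}\}$ on $[-\infty,\infty]$, so it is an upper bound of $E$ and $F$. But $R_{W'}(\alpha_{0})<R_{W}(\alpha_{0})$, which contradicts $W\sqsubseteq W'$. So the join cannot be lowered. In the same way, a meet of incomparable elements cannot be raised.

If the join had only one support point, then $R_{E}=R_{F}=0$ and $E=F$. Thus Lemma~\ref{lem:dip} proves (a) and the conditions on the shape of the bound in (b)--(d). The conditions on the extreme values follow from \eqref{eq:ends}, since the Markov join and meet are also bounds for $\sqsubseteq$.

Conversely, assume the conditions of (b) or (d). For any common lower bound, the slopes of its curve lie between the two extreme slopes of the candidate. The candidate is as steep as possible for as long as possible, so it is the largest element of its class with slopes in that range. It is therefore the meet. Under the conditions of (c), any common upper bound $v$ satisfies $S_{k}(v)\geq S_{k}(w)$ for $k=1$ and $k=d-1$. Between these indices $S_{k}(w)$ is affine and $S_{k}(v)$ is concave, so $w\preceq v$.
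\end{IEEEproof}

The proof of (a) applies without change to the ordering defined by $R_{E}\leq R_{F}$ on any fixed nondegenerate interval of orders.

\section{The Size of the Failure\label{sec:size}}

The obstruction in Theorem~\ref{thm:unique} comes from extreme orders and might be thought negligible in large systems. We now show that interpolation can fail by a macroscopic amount at orders close to $1$. In this section vectors of different lengths are padded with zeros, and
\[
H_{\alpha}(w)=\frac{1}{1-\alpha}\log\sum_{i}w_{i}^{\alpha}
\]
is the R\'{e}nyi entropy. If $x\preceq_{c}y$, then $H_{\alpha}(x)\geq H_{\alpha}(y)$ for all $\alpha>0$.

\begin{theorem}\label{thm:size}
Let $N>e^{8}$ be an integer and $\ell=\log N$. There are probability vectors $x,x'\preceq_{c}y,y'$, each with at most $3N^{3}$ entries, such that no finite or infinite probability vector $w$ satisfies
\begin{align*}
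H_{\alpha}(w)&\geq\max\{H_{\alpha}(y),H_{\alpha}(y')\}-\ell/200,\\
H_{\alpha}(w)&\leq\min\{H_{\alpha}(x),H_{\alpha}(x')\}+\ell/200
\end{align*}
at all four orders $\alpha=1\pm4/\ell$ and $\alpha=1\pm8/\ell$.
\end{theorem}

\begin{IEEEproof}
Let $[j_{1},\dots,j_{m}]$ be the vector with $m$ blocks, of which the $i$th has $N^{j_{i}}$ entries equal to $N^{-j_{i}}/m$. Increasing some $j_{i}$ splits entries, and so moves the vector down in the majorization ordering. Put
\begin{align*}
x&=[1,1,3], & y&=[0,2,2],\\
x'&=[2,2,2], & y'&=[1,1,2].
\end{align*}
Then $x\preceq y'$, $x'\preceq y$ and $x'\preceq y'$. With $c=[0,1]$ we also have
\[
x\otimes c=[1,1,2,2,3,4]\preceq[0,1,2,2,3,3]=y\otimes c.
\]

Suppose that $w$ satisfies the inequalities. Draw an index $I$ according to $w$, and put $Y=-\log(3w_{I})/\ell$. With $s=(1-\alpha)\ell$,
\[
H_{\alpha}(w)=\log3+\frac{\ell}{s}\log\Ex e^{sY}.
\]
For $[j_{1},j_{2},j_{3}]$ the corresponding variable is a uniformly chosen $j_{i}$. Let $U=e^{4(Y-2)}$, $V=e^{4(1-Y)}$ and $\theta=e^{-1/50}$. Comparison with $y$ at $s=4$ and with $x'$ at $s=8$ gives
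\[
\Ex U\geq\tfrac{2}{3}\theta,\qquad\Ex U^{2}\leq\theta^{-2}.
\]
Comparison with $x$ at $s=-4$ and with $y'$ at $s=-8$ gives
\[
\Ex V\geq\tfrac{2}{3}\theta,\qquad\Ex V^{2}\leq\tfrac{1}{3}(2+e^{-8})\,\theta^{-2}.
\]
We have $UV=e^{-4}$, and the variance of $2U+3V$ is nonnegative. Hence
\[
\tfrac{100}{9}\,\theta^{4}\leq10+3e^{-8}+12e^{-4}<10.23.
\]
But the left-hand side exceeds $10.25$.
\end{IEEEproof}

In terms of entanglement, each of two sources can be converted catalytically into each of two targets. Yet these exact conversions cannot pass through a common pure intermediate state, even if each step may consume a maximally entangled state of entropy at most $\ell/200$.

\section{Joins and Meets with a Catalyst Attached\label{sec:stable}}

So far the catalyst has been returned before a join or meet is sought. We now form the Markov join and meet in $\cL$ while the catalyst is still attached.

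Let $X_{E}$ denote $\log(\mathrm{d}P/\mathrm{d}Q)$, as a random variable under $P$. We call $C$ \emph{aperiodic} if $X_{C}$ is not concentrated on any set of the form $a+h\mathbb{Z}$. The vector $(3,2,1)/6$ is aperiodic, whereas a dichotomy with two outcomes never is.

\begin{theorem}\label{thm:stable}
Let $C\in\cL$, and write $E_{n}=E\otimes C^{\otimes n}$ and $F_{n}=F\otimes C^{\otimes n}$. If $C$ is aperiodic, then for all $E,F\in\cL$
\begin{align*}
R_{E_{n}\vee F_{n}}-nR_{C}&\rightarrow\max\{R_{E},R_{F}\},\\
R_{E_{n}\wedge F_{n}}-nR_{C}&\rightarrow\min\{R_{E},R_{F}\}
\end{align*}
uniformly on $[-\infty,\infty]$. If $C$ is not aperiodic, the first limit fails at $\alpha=1$ for some $E,F\in\cL$.
\end{theorem}

We shall compare the Markov ordering with stochastic domination, a device used for catalysis by Aubrun and Nechita \cite{AN}. For a bounded random variable $X$ put $K_{s}(X)=s^{-1}\log\Ex e^{sX}$, extended by continuity to $s=0$ and $s=\infty$. Then $R_{E}(1+s)=K_{s}(X_{E})$ for $s\geq-1/2$.

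\begin{lemma}\label{lem:tails}
Let $Y^{+}$ and $Y^{-}$ be random variables whose tail functions are the maximum and the minimum of $\Pr(X_{E}>x)$ and $\Pr(X_{F}>x)$. For $-1/2\leq s\leq\infty$,
\[
R_{E\vee F}(1+s)\leq K_{s}(Y^{+}),\quad R_{E\wedge F}(1+s)\geq K_{s}(Y^{-}).
\]
\end{lemma}

\begin{IEEEproof}
For bounded $X$ put $\psi_{X}(t)=\Ex(1-te^{-X})_{+}$. This is convex in $t$, it increases when $X$ increases stochastically, and $\psi_{X_{E}}=\varphi_{E}$. The description of join and meet in Section~\ref{sec:order} therefore gives $\varphi_{E\vee F}\leq\psi_{Y^{+}}$ and $\psi_{Y^{-}}\leq\varphi_{E\wedge F}$. Moreover,
\[
\frac{\Ex e^{sX}}{s(s+1)}=
\begin{cases}
\int_{0}^{\infty}\psi_{X}(t)\,t^{s-1}\dd t, & s>0,\\
\int_{0}^{\infty}(\psi_{X}(t)-1)\,t^{s-1}\dd t, & -1<s<0.
\end{cases}
\]
So $\psi_{X}\leq\psi_{Y}$ implies $K_{s}(X)\leq K_{s}(Y)$ for these $s$, and by continuity also for $s=0$ and $s=\infty$.
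\end{IEEEproof}

The next lemma is classical, see \cite{Foguel}. We include the short proof. A hat denotes the Fourier transform.

\begin{lemma}\label{lem:mix}
Let $\pi$ be a compactly supported probability measure on $\mathbb{R}$ with $|\hat{\pi}(\xi)|<1$ for $\xi\neq0$. Then $\Vert f\ast\pi^{\ast n}\Vert_{1}\rightarrow|\int f|$ for every integrable $f$.
\end{lemma}

\begin{IEEEproof}
After subtracting a multiple of a probability density we may assume that $\int f=0$. Among such functions, those for which $\hat{f}$ is smooth with compact support not containing $0$ are dense. Indeed, a bounded function that annihilates them has its Fourier transform supported at $0$, and so is constant. Since convolution with $\pi$ is a contraction, it suffices to treat this dense set. There $\hat{f}\hat{\pi}^{n}$ and its derivative tend to $0$ in $L^{2}$. By the Plancherel theorem and the Cauchy--Schwarz inequality, $f\ast\pi^{\ast n}\rightarrow0$ in $L^{1}$.
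\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:stable}]
Let $C$ be aperiodic. Interchanging $P$ and $Q$ preserves the lattice operations, products and aperiodicity. It is therefore enough to consider $\alpha=1+s$ with $s\in[-1/2,\infty]$.

Let $Z_{n}$ be a sum of $n$ independent copies of $X_{C}$, independent of $X_{E}$ and $X_{F}$. Let $Y_{n}^{\pm}$ be the variables of Lemma~\ref{lem:tails} for $E_{n}$ and $F_{n}$, and put
\[
u_{n}^{\pm}(s)=K_{s}(Y_{n}^{\pm})-K_{s}(Z_{n}).
\]
By monotonicity of profiles and Lemma~\ref{lem:tails},
\begin{gather*}
\max\{R_{E},R_{F}\}\leq R_{E_{n}\vee F_{n}}-nR_{C}\leq u_{n}^{+},\\
u_{n}^{-}\leq R_{E_{n}\wedge F_{n}}-nR_{C}\leq\min\{R_{E},R_{F}\}.
\end{gather*}
The sum of $Y_{n}^{+}$ and an independent copy of $X_{C}$ stochastically dominates both $X_{E}+Z_{n+1}$ and $X_{F}+Z_{n+1}$, and hence $Y_{n+1}^{+}$. So $u_{n}^{+}$ decreases with $n$, and likewise $u_{n}^{-}$ increases. All these functions are continuous on the compact interval $[-1/2,\infty]$. By Dini's theorem it suffices to show that $u_{n}^{+}(s)$ and $u_{n}^{-}(s)$ tend, for each $s$, to the maximum and the minimum of $K_{s}(X_{E})$ and $K_{s}(X_{F})$. At $s=\infty$ they equal these values for every $n$.

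For finite $s$ put
\[
k_{s}(x)=e^{sx}\big(\Pr(X_{E}>x)-\Pr(X_{F}>x)\big),
\]
a bounded function with compact support. Let $\pi_{s}$ be the distribution of $X_{C}$, weighted by $e^{sx}$ and normalized. The maximum and minimum of two numbers are their average plus and minus half their distance. Applying this to the tail functions gives, for $s\neq0$,
\[
e^{su_{n}^{\pm}(s)}=\frac{\Ex e^{sX_{E}}+\Ex e^{sX_{F}}}{2}\pm\frac{s}{2}\,\Vert k_{s}\ast\pi_{s}^{\ast n}\Vert_{1}.
\]
By aperiodicity, Lemma~\ref{lem:mix} applies to $\pi_{s}$. The norm therefore tends to
\[
\Big|\int k_{s}\Big|=\frac{|\Ex e^{sX_{E}}-\Ex e^{sX_{F}}|}{|s|},
\]
which gives the required limits for either sign of $s$. For $s=0$ we have
\[
u_{n}^{\pm}(0)=\tfrac{1}{2}(\Ex X_{E}+\Ex X_{F})\pm\tfrac{1}{2}\Vert k_{0}\ast\pi_{0}^{\ast n}\Vert_{1},
\]
and $\int k_{0}=\Ex X_{E}-\Ex X_{F}$ gives the same conclusion.

Now suppose that $C$ is not aperiodic, so that $|\hat{\pi}_{0}(\xi)|=1$ for some $\xi\neq0$. Take a smooth function $g$ with compact support, $\int g=0$ and $\hat{g}(\xi)\neq0$. Choose $F$ such that $\mu_{F}$ has a density that is bounded away from zero on a neighbourhood of the support of $g(\log t)$. After multiplying $g$ by a small constant, $\varphi_{F}(t)+g(\log t)$ is convex, and so it equals $\varphi_{E}(t)$ for some $E\in\cL$. Then $R_{E}(1)=R_{F}(1)$ and $(\varphi_{E_{n}}-\varphi_{F_{n}})(e^{x})=(g\ast\pi_{0}^{\ast n})(x)$. Hence, for all $n$,
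\[
R_{E_{n}\vee F_{n}}(1)-R_{F_{n}}(1)=\tfrac{1}{2}\Vert g\ast\pi_{0}^{\ast n}\Vert_{1}\geq\tfrac{1}{2}|\hat{g}(\xi)|.
\]
\end{IEEEproof}

Adding the two limits at $\alpha=1$ shows that the sub-modularity inequality for information divergence in \cite{EH}, applied to $E_{n}$ and $F_{n}$, becomes an equality in the limit.

We turn to the characterization. By \cite[Theorem~2]{MPST}, every function $\Gamma:\cL\rightarrow[0,\infty)$ that is additive over products and monotone in the Markov ordering has the form
\begin{equation}
\Gamma(E)=\int R_{E}(\alpha)\dd m(\alpha)\label{eq:mixture}
\end{equation}
for a finite measure $m$ on $[-\infty,\infty]$. Those two axioms cannot tell a R\'{e}nyi divergence from a mixture of several, but the lattice can.

\begin{theorem}\label{thm:char}
A function $\Gamma:\cL\rightarrow\mathbb{R}$ satisfies $\Gamma(E\otimes F)=\Gamma(E)+\Gamma(F)$ and
\begin{multline}
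\inf_{C\in\cL}\big[\Gamma\big((E\otimes C)\vee(F\otimes C)\big)-\Gamma(C)\big]\\
=\max\{\Gamma(E),\Gamma(F)\}\label{eq:max}
\end{multline}
for all $E,F\in\cL$ if and only if there are $c\geq0$ and $\alpha\in[-\infty,\infty]$ such that $\Gamma(E)=cR_{E}(\alpha)$ for all $E$.
\end{theorem}

\begin{IEEEproof}
If $\Gamma$ has the form \eqref{eq:mixture}, then by monotonicity of profiles and Theorem~\ref{thm:stable} the infimum in \eqref{eq:max} equals $\int\max\{R_{E},R_{F}\}\dd m$. So \eqref{eq:max} holds when $m$ is concentrated at one point.

Conversely, let $\Gamma$ satisfy both conditions. If $E\preceq F$, the left-hand side of \eqref{eq:max} is $\Gamma(F)$, so $\Gamma$ is monotone. By additivity it vanishes when $P=Q$. Hence it is nonnegative and has the form \eqref{eq:mixture}.

Suppose that the support of $m$ contains two points. Then there are $E$ and $F$ such that $R_{E}-R_{F}$ is positive at one of them and negative at the other. If one of the points is finite, this follows from Lemma~\ref{lem:dip}. If they are $\pm\infty$, take $E=(P,Q)$ and $F=(Q,P)$ with $D_{\infty}(P\Vert Q)\neq D_{\infty}(Q\Vert P)$. By continuity, $\int\max\{R_{E},R_{F}\}\dd m$ now exceeds both $\Gamma(E)$ and $\Gamma(F)$, which contradicts \eqref{eq:max}.
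\end{IEEEproof}

If $\Gamma$ is read as a price, then \eqref{eq:max} says that with a suitable catalyst the option of producing either $E$ or $F$ costs arbitrarily little more than the dearer of the two. Up to scale, the R\'{e}nyi divergences are the only additive prices on $\cL$ with this property.

\section{Discussion}

The Markov ordering is a lattice, but common factors cannot be cancelled from it. Admitting catalysts restores cancellation. For bounded dichotomies and positive vectors, Theorem~\ref{thm:unique} shows that the lattice is lost with the very first new transition. Theorem~\ref{thm:stable} shows what remains. The maximum and minimum of two profiles are uniform limits of differences of profiles, although by analyticity neither is itself a profile when the two cross.

We have assumed throughout that log-likelihood ratios are bounded, also for catalysts. Admitting unbounded intermediate pairs does not restore interpolation, because a pair whose profile lies below a bounded profile is itself bounded. We have not treated the comparison of two unbounded pairs. The proof of Theorem~\ref{thm:unique} uses R\'{e}nyi divergences of large order in both directions, and we do not know whether one direction suffices for orderings that are compatible with products. For three or more measures the uncatalyzed ordering already fails to be a lattice \cite{BR}, so an analogue of Theorem~\ref{thm:stable} would need a different formulation.

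\end{document}
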